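# Efficient Learning of Markov Random Fields: The Optimal Exponent of the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning, in total variation distance, a binary Markov random field with $n$ variables, order $t$ and width $\lambda$. With unbounded computation, $O(n^t)$ samples suffice whatever the width. The known efficient algorithms use $e^{O(t\lambda)}\mathrm{poly}(n)$ samples. We determine the best possible exponent. For every $t\ge 2$, it is exactly
$$2\lceil t/2\rceil\,\lambda .$$

We give a proper learner that uses $e^{2\lceil t/2\rceil\lambda}\,\mathrm{poly}(n,\lambda,1/\varepsilon)$ time and samples. For even $t$, the exponential factor is the square root of the $e^{2t\lambda}$ that is needed to estimate the coefficients. We then show that a polynomial-time proper learner with $e^{2\lceil t/2\rceil\lambda}/n^{t+2}$ samples would imply $\mathsf{NP}=\mathsf{RP}$. Under a standard assumption on bilinear groups, the same lower bound holds for every hypothesis with an efficiently computable unnormalized density, and for every constant error below $1$.

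## 1 Introduction

Markov random fields (MRFs) are a basic model of high-dimensional distributions with local interactions. Algorithms for learning them are usually analyzed in terms of two quantities. The *order* $t$ is the largest number of variables in one interaction, and $t=2$ is the Ising model. The *width* $\lambda$ is the largest total weight of the interactions that contain one variable.

Klivans and Meka [KM17] showed how to learn the coefficients of an MRF, and hence its distribution, from $e^{O(t\lambda)}n^{O(t)}$ samples. An exponential dependence on $\lambda$ is unavoidable if the goal is to recover the graph or the coefficients [SW12]. If the goal is only a model that is close in total variation distance, there is no statistical obstacle. Exhaustive search succeeds with $O(n^t/\varepsilon^2)$ samples at any width. This is proved in [DMR20] for $t=2$, and the same VC-dimension argument covers every $t$.

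Daskalakis, Kandiros and Yao [DKY25] ask whether Ising models can be properly learned in total variation distance in polynomial time. They give positive answers for several classes, and their bounds for the bounded-width class again carry an exponential factor in $\lambda$. We know of no published lower bound for this task that grows with $\lambda$. Thus the right exponent could have been anything between $0$ and $O(t\lambda)$, and it was not clear whether it depends on the order at all.

**Our Setting.** We fix $t\ge2$ and write
$$k=\lceil t/2\rceil$$
throughout. The learner receives independent samples from an unknown MRF on $\{\pm1\}^n$ of order $t$ and width at most $\lambda$. It must output a distribution within total variation distance $\varepsilon$. A *proper* learner outputs an MRF of order $t$, of any width. An *energy-based* learner may output any circuit that computes an unnormalized log-density.

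**Our Contributions.** We show that the exponent is $2k\lambda$ for both kinds of learner. Our first result is the algorithm.

**Informal Theorem 1.** *MRFs of order $t$ and width $\lambda$ are properly learnable with $e^{2k\lambda}\,\mathrm{poly}(n,\lambda,1/\varepsilon)$ time and samples.*

No analysis that goes through coefficient recovery can give this bound. To see this, compare
$$H_0=(\lambda-1)\sum_{i\le t}x_i\qquad\text{and}\qquad H_1=H_0+\prod_{i\le t}\frac{1-x_i}{2}.$$
Both have width at most $\lambda$, and their top coefficients differ by $2^{-t}$. However, the two distributions are at distance $O(e^{-2t\lambda})$, so telling them apart takes $\Omega(e^{2t\lambda})$ samples.

Seeing $j$ prescribed bits flipped against their local fields can cost $e^{2j\lambda}$ samples. Recovering a coefficient may require $t$ simultaneous flips. We show that learning the distribution requires only $k$. If a polynomial of degree $t$ is nearly constant within distance $k$ of each data point, then it has nearly the same value at all data points. Everywhere else, its deviation from that value is dominated by an explicit polynomial of degree $t$ that depends only on the data (Theorem 1). Our algorithm fits the local behavior by block pseudolikelihood and then subtracts this polynomial.

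Our second result says that an efficient learner cannot do with fewer than $k$ flips.

**Informal Theorem 2.** *Let $\lambda\ge t\ln n$. Unless $\mathsf{NP}=\mathsf{RP}$, every polynomial-time proper learner with a small constant error needs more than $e^{2k\lambda}/n^{t+2}$ samples. Under the SXDH assumption, so does every polynomial-time energy-based learner with any constant error below $1$.*

So the cost is $e^{2\lambda}$ for Ising models, $e^{4\lambda}$ for orders $3$ and $4$, $e^{6\lambda}$ for orders $5$ and $6$, and so on, up to polynomial factors. As a by-product, the question of [DKY25] has a negative answer when the width is unrestricted.

Both lower bounds place a secret in a term of degree at most $t$ that is unchanged by any $k-1$ flips of a typical sample. The samples can then be simulated without the secret, up to an error of about $e^{-2k\lambda}$. Yet every accurate hypothesis reveals the secret.

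We do not determine the optimal polynomial in $n$. For Ising models of constant width, the bound $\widetilde O(n^4/\varepsilon^2)$ of [DKY25] is smaller than ours by a factor of $n$.

**Related Work.** Efficient structure and parameter learning is developed in [Bre15, HKM17, KM17, WSD19, VML20], among others. Results beyond bounded width, for random interactions or under functional inequalities, appear in [GM24, CK25, DKY25].

The first step of our algorithm is a block version of pseudolikelihood [Bes75, Lin88], analyzed by the standard Hellinger argument for likelihood estimators [Zha06]. For $t=2$, [DKY25] prove a related mean-square bound on the local fields. They convert it to total variation distance either through the coefficients or under a regularity assumption. Our conversion needs neither. It uses the polar form of a polynomial, familiar from spline theory [Ram89], and a leverage penalty like those used in offline reinforcement learning [JYW21].

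Earlier hardness results concern other tasks. In [BGS14, Mon15] the learner sees only sufficient statistics. In [BMV08, MMS21] some variables are hidden. Risteski and Vuong [RV26] show that learning a *sampler* is hard even at constant width, where learning a density is easy. As in [BMV08, MMS21, RV26], we encode circuits as energies, and as in [RV26], we reduce the width by replacing each variable with a dense gadget. We hide witnesses by secret-sharing a randomly permuted $3$-coloring, a technique from zero-knowledge proofs [GMW91, BGKW88, CMS+20].

## 2 Preliminaries

The notations $O(\cdot)$ and $\mathrm{poly}(\cdot)$ hide dependence on $t$. We assume $n\ge t$ and $\lambda\ge1$. For $x\in\{\pm1\}^n$ and $A\subseteq[n]$, we write $x^A=\prod_{i\in A}x_i$, and $x^{\oplus A}$ is $x$ with the coordinates in $A$ flipped.

Polynomials on the cube are multilinear. For $G=\sum_AG_Ax^A$, we let
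$$\|G\|_1=\sum_A|G_A|,\qquad \partial_SG(x)=\sum_{A\supseteq S}G_Ax^{A\setminus S}.$$
In Section 4 we also write polynomials in $0/1$ variables. Rewriting them in $\pm1$ variables preserves the degree and does not increase $\|\cdot\|_1$.

**Markov Random Fields.** A polynomial $H$ of degree at most $t$ defines the MRF $P_H(x)\propto e^{H(x)}$ of order $t$. Its width is $\max_i\sum_{A\ni i}|H_A|$.

For a set $U$ of size $k$, the conditional probability of $x$ given its coordinates outside $U$ is
$$p_H(x,U)=\frac{e^{H(x)}}{\sum_{A\subseteq U}e^{H(x^{\oplus A})}}.$$
If the width is at most $\lambda$, one flip changes $H$ by at most $2\lambda$. Hence
$$p_H(x,U)\ \ge\ \alpha:=2^{-k}e^{-2k\lambda}.\tag{2.1}$$

**Hypotheses and Learnability.** We write $D_{TV}$ for total variation distance and $D_{KL}$ for KL divergence. An *energy-based model* is a circuit that computes a function $G:\{\pm1\}^n\to\mathbb Q\cup\{-\infty\}$. It represents the distribution $Q\propto e^G$.

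A learner has *error $\varepsilon$ at width $\lambda$* if, for every MRF $P$ of order $t$ and width at most $\lambda$, its output $Q$ satisfies $D_{TV}(P,Q)\le\varepsilon$ with probability at least $2/3$.

**Anti-Concentration.** We use one standard consequence of hypercontractivity.

**Fact 1.** *Consider independent random variables, each uniform on a set of size $q$. Let $f$ be a sum of functions that each depend on at most $r$ of them. Then*
$$\Pr\big[\,|f|\ge|\mathbb Ef|/2\,\big]\ge\tfrac9{16}(9q)^{-r}.$$

Indeed, $\mathbb Ef^4\le(9q)^r(\mathbb Ef^2)^2$ by [OD14, Theorem 10.21], and the claim follows from the Paley–Zygmund inequality applied to $f^2$.

## 3 Polynomials That Are Nearly Constant around the Data

This section contains the structural result behind our algorithm. It makes no assumption on where the data come from. Let $\Delta$ be a polynomial of degree at most $t$.

**Definition 1.** For $y\in\{\pm1\}^n$ and $|U|=k$, let
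$$\mathrm{osc}_U(\Delta;y)=\max_{A\subseteq U}|\Delta(y^{\oplus A})-\Delta(y)|.$$
The *local variation* of $\Delta$ at $y$ is $R(y)=3^k\sum_{|U|=k}\mathrm{osc}_U(\Delta;y)$.

To compare $\Delta$ at two distant points, we construct an intermediate value that is controlled from both ends.

**Lemma 1.** *There is a function $B(x,y)$ such that, for all $x,y\in\{\pm1\}^n$:*

1. *$B(x,x)=\Delta(x)$.*
2. *$B(x,\cdot)$ is a polynomial of degree at most $t-k$, and $\|B(x,\cdot)\|_1\le\|\Delta\|_1$.*
3. *$|B(x,y)-\Delta(y)|\le R(y)$ and $|B(x,y)-\Delta(x)|\le R(x)$.*

*Proof.* For each set $A$ with $|A|\le t$, fix an injection $\iota_A:A\to[t]$. Let $J$ be a uniformly random $k$-subset of $[t]$, and define
$$B(x,y)=\sum_A\Delta_A\;\mathbb E_J\Big[\prod_{i\in A:\ \iota_A(i)\in J}x_i\prod_{i\in A:\ \iota_A(i)\notin J}y_i\Big].$$
Items 1 and 2 are immediate.

For item 3, substitute $x_i=y_i+(x_i-y_i)$ and expand. This gives
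$$B(x,y)=\sum_S\pi_{|S|}\,(x-y)^S\,\partial_S\Delta(y),$$
where $\pi_s$ is the probability that $J$ contains a fixed set of size $s$. We have $\pi_0=1$, and $\pi_s=0$ for $s>k$. Therefore
$$|B(x,y)-\Delta(y)|\le\sum_{1\le|S|\le k}2^{|S|}\,|\partial_S\Delta(y)|.$$

For nonempty $S$, checking on monomials shows that
$$2^{|S|}\,y^S\,\partial_S\Delta(y)=\sum_{A\subseteq S}(-1)^{|A|}\big(\Delta(y^{\oplus A})-\Delta(y)\big).$$
So the term indexed by $S$ is at most $2^{|S|}\mathrm{osc}_U(\Delta;y)$ for any $k$-set $U\supseteq S$. Since $\sum_{S\subseteq U}2^{|S|}=3^k$, the first inequality follows.

The complement of $J$ has $t-k\le k$ elements. Hence the same argument, with $x$ and $y$ exchanged, proves the second inequality. ∎

In particular,
$$|\Delta(x)-\Delta(y)|\le R(x)+R(y).\tag{3.1}$$
This is useful when $x$ and $y$ are both data points. A hypothesis must also avoid putting mass on points far from the data, where $R$ may be large. We handle these points with item 2.

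Let $\Phi(x)=(x^A)_{|A|\le t-k}\in\{\pm1\}^d$, where $d=O(n^{t-k})$. Given points $y_1,\dots,y_M$, define their *leverage polynomial* $L$ by
$$V=dI+\sum_{\ell=1}^M\Phi(y_\ell)\Phi(y_\ell)^\top,\qquad L(x)=M\,\Phi(x)^\top V^{-1}\Phi(x).\tag{3.2}$$
Its degree is at most $2(t-k)\le t$.

**Theorem 1.** *Let $\rho^2=\frac1M\sum_\ell R(y_\ell)^2$ and $a=9\rho^2+4d\|\Delta\|_1^2/M$. There is a constant $c$ such that*
$$|\Delta(x)-c|\le\sqrt{a\,L(x)}\qquad\text{for every }x\in\{\pm1\}^n.$$

*Proof.* Let $c$ be the average of the values $\Delta(y_\ell)$. By (3.1), $|\Delta(y_\ell)-c|\le R(y_\ell)+\rho$.

Fix $x$. By Lemma 1, we can write $B(x,\cdot)-c=\langle w,\Phi(\cdot)\rangle$ with $\|w\|_2\le2\|\Delta\|_1$. The same lemma gives
$$|\langle w,\Phi(y_\ell)\rangle|\le2R(y_\ell)+\rho .$$
Hence $w^\top Vw\le9M\rho^2+4d\|\Delta\|_1^2=Ma$. Since $B(x,x)=\Delta(x)$, the Cauchy–Schwarz inequality yields
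$$(\Delta(x)-c)^2=\langle w,\Phi(x)\rangle^2\le(w^\top Vw)\,\Phi(x)^\top V^{-1}\Phi(x)\le aL(x).\qquad∎$$

The radius $k$ cannot be reduced. The majority of $2k-1\le t$ bits is constant within distance $k-1$ of each of the two unanimous inputs, but takes different values at them. The next section turns examples of this kind into computational lower bounds.

## 4 Efficient Learnability of Markov Random Fields: Necessary Number of Samples

In this section, $\lambda(n)\ge t\ln n$ is any integer-valued function computable in time $\mathrm{poly}(n)$. We call a learner *frugal* if it runs in time $\mathrm{poly}(n)$ and draws at most $e^{2k\lambda(n)}/n^{t+2}$ samples.

**Theorem 2.** *For every $t\ge2$ there is an $\varepsilon_0>0$ with the following property. If a frugal proper learner has error $\varepsilon_0$ at width $\lambda(n)$, then $\mathsf{NP}=\mathsf{RP}$.*

**Theorem 3.** *Under SXDH (Assumption 1), for every $t\ge2$ and every constant $\varepsilon<1$, no frugal energy-based learner has error $\varepsilon$ at width $\lambda(n)$.*

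### 4.1 Simulating Samples without Knowing a Masked Term

**Definition 2.** A *masked instance* consists of a set $\Omega\subseteq\{\pm1\}^m$ and two polynomials $F_0,F_1$ of degree at most $t$, with $\|F_0\|_1+\|F_1\|_1\le m^4$. Writing $F=F_0+F_1$, we require that:

- (a) $P_F(\Omega)\ge1-2^{-m}$.
- (b) $F_1(y')=F_1(y)$ whenever $y\in\Omega$ and $y'$ differs from $y$ in fewer than $k$ coordinates.

We let $\mu$ be $P_F$ conditioned on $\Omega$.

We think of $F_0$ as public and of $F_1$ as secret. Set $b=m^4$ and $n=mb$, and view $x\in\{\pm1\}^n$ as an $m\times b$ matrix. For $y\in\{\pm1\}^m$, let $\bar y$ be the matrix whose columns all equal $y$. Let $\bar\mu$ be the law of $\bar y$ for $y\sim\mu$. Asymptotics are as $m\to\infty$.

**Lemma 2.** *For every masked instance and every integer $\lambda$ with $t\ln n\le\lambda\le m$, there is an MRF $P$ on $n$ variables, of order $t$ and width at most $\lambda$, such that:*

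1. *$D_{TV}(P,\bar\mu)=o(1)$.*
2. *Given $\lambda$, $F_0$ and samples from $\mu$, one can sample in time $\mathrm{poly}(m)$ from a distribution within distance $O(n^{t+1}e^{-2k\lambda}+2^{-m})$ of $P$.*

*Proof.* Let $P=P_H$, where
$$H(x)=\frac{\lambda-1}{b-1}\sum_{i=1}^m\sum_{c<c'}x_{i,c}\,x_{i,c'}+\frac1b\sum_{c=1}^bF(x_{\cdot,c}).$$
The first sum contributes $\lambda-1$ to the width, and the second contributes at most $1$.

Write each $x$ as $\bar y^{\oplus S}$, where $y$ is the vector of row majorities, with ties broken by a fixed rule. Then $S$ has $s_i\le b/2$ entries in row $i$. Put $s=|S|$ and $w(y,S)=\exp(H(\bar y^{\oplus S})-H(\bar y))$. We have
$$\ln w(y,S)\le2s-2(\lambda-1)\sum_i\frac{s_i(b-s_i)}{b-1}\le2s-2(\lambda-1)\,s\,\max\Big\{\frac12,\ 1-\frac sb\Big\}.$$
For $s\le2k$, this gives $w=O(e^{-2\lambda s})$, because $\lambda\le b$. For every $s$, it gives $w\le e^{(3-\lambda)s}$.

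There are at most $n^s$ sets of size $s$, and $ne^{3-\lambda}\le1/2$ for large $m$. So, for every $y$ and every $1\le j\le k$, the sum over such sets satisfies
$$\sum_{|S|\ge j}w(y,S)\le O(n^je^{-2j\lambda})+(ne^{3-\lambda})^{2k}\le\tau_j,\qquad\tau_j=O(n^{t+1}e^{-2j\lambda}).\tag{4.1}$$
Since $\lambda\ge t\ln n$, we have $\tau_1=O(1/n)$.

Now $P(\bar y^{\oplus S})=P(\bar y)\,w(y,S)$, so the event $|S|\ge j$ has probability at most $\tau_j$. Conditioned on $S=\emptyset$, the vector $y$ has law $P_F$. Together with (a), this proves item 1.

For item 2, let $\mathcal E$ be the event that $y\in\Omega$ and $|S|<k$. Its complement has probability at most $\tau_k+(1+\tau_1)2^{-m}$. Conditioned on $\mathcal E$, the pair $(y,S)$ has probability proportional to $\mu(y)\,w(y,S)$. By (b), these weights $w(y,S)$ do not depend on $F_1$. By (4.1), their sum over $|S|<k$ lies in $[1,2]$.

We therefore use rejection sampling. Draw $y\sim\mu$. Output each $\bar y^{\oplus S}$ with $|S|<k$ with probability $w(y,S)/2$, and start over with the remaining probability. This samples exactly from $P(\cdot\mid\mathcal E)$. Stopping after $m$ trials and using polynomially many bits of precision adds an error of $O(2^{-m})$. ∎

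**Corollary 1.** *Suppose that a frugal learner has error $\varepsilon$ at width $\lambda(n)$. Given $F_0$ and samples from $\mu$ for a masked instance, one can compute in time $\mathrm{poly}(m)$ a hypothesis $Q$, of the kind the learner outputs, such that $D_{TV}(Q,\bar\mu)\le\varepsilon+o(1)$ with probability at least $2/3-o(1)$.*

*Proof.* Apply Lemma 2 with $\lambda=\min\{\lambda(n),m\}$, and run the learner on simulated samples. Their number is at most $e^{2k\lambda(n)}/n^{t+2}$, and also at most $\mathrm{poly}(m)$. Whichever term attains the minimum, the total simulation error is $o(1)$. ∎

We clock this procedure, so that it halts in polynomial time on all inputs.

### 4.2 Proper Learners

We need to encode a circuit so that polynomials of degree $t$ learn nothing about its witness. The following lemma is proved in the Appendix.

**Lemma 3.** *There is a constant $c_t>0$ for which the following holds. Given a circuit $\mathcal C(v,w)$ with $v\in\{0,1\}^{2t}$, one can construct in polynomial time a polynomial $\Psi:\{0,1\}^m\to\mathbb Z_{\ge0}$ of degree at most $t$, with $\|\Psi\|_1=O(m^2)$. Its zero set is a disjoint union of* fibers *$Z_{v,w}$, one for each input accepted by $\mathcal C$. Moreover:*

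1. *All fibers have the same size. Every point of $Z_{v,w}$ begins with $v$. Given $(v,w)$, one can efficiently sample a uniform point of $Z_{v,w}$.*
2. *There is a linear map $G\mapsto g$, computable in polynomial time and preserving constants, from polynomials of degree at most $t$ on $\{0,1\}^m$ to polynomials of degree at most $t$ on $\{0,1\}^{2t}$. The average of $G$ over any fiber $Z_{v,w}$ equals $g(v)$.*
3. *For every such $G$, we have $|G|\ge|g(v)|/2$ on at least a $c_t$ fraction of $Z_{v,w}$.*

Next we describe the masked term. Write $v=(a_1,a_1',\dots,a_t,a_t')$, and set
$$z_i=a_i+a_i'-1\in\{-1,0,1\},\qquad\Pi(v)=z_1z_2\cdots z_t.$$
Call $v$ *light* if at most $t-k$ of the $z_i$ are nonzero. A light $v$ has at least $k$ zero factors, so $\Pi$ vanishes within distance $k-1$ of it.

The next lemma shows that a polynomial of degree $t$ that is small on light points cannot penalize both $\Pi=1$ and $\Pi=-1$.

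**Lemma 4.** *Let $g$ have degree at most $t$, and suppose that $|g(v)|\le2$ for all light $v$. For $\sigma\in\{\pm1\}$, let $g_\sigma$ be the average of $g$ over $\{v:\Pi(v)=\sigma\}$. Then $|g_{+1}+g_{-1}|/2\le2\cdot3^t$.*

*Proof.* For $J\subseteq[t]$, let $\bar g(J)$ be the average of $g$ over all $v$ with $\{i:z_i\ne0\}=J$. Under this average the pairs $(a_i,a_i')$ are independent, with
$$\mathbb Ea_i=\mathbb Ea_i'=\tfrac12,\qquad\mathbb E\,a_ia_i'=\tfrac12\mathbf 1[i\in J].$$
A monomial of degree at most $t$ contains at most $\lfloor t/2\rfloor=t-k$ complete pairs. Hence, for some coefficients $c_I$,
$$\bar g(J)=\sum_{I\subseteq J,\ |I|\le t-k}c_I .$$
By Möbius inversion, $c_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\bar g(J)$. This involves only light points, so $|c_I|\le2\cdot2^{|I|}$. Thus $|\bar g([t])|\le2\cdot3^t$. Finally, $\bar g([t])=(g_{+1}+g_{-1})/2$. ∎

*Proof of Theorem 2.* Let $\varepsilon_0=c_t/(10\cdot4^t)$. We first solve a selection problem. We are given two formulas $\varphi_{+1},\varphi_{-1}$ on the same variables, of which exactly one, $\varphi_{\sigma^\star}$, is satisfiable. We must find $\sigma^\star$.

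*The instance.* Let $w=(\zeta,\xi)$, where $\zeta$ is an assignment and $\xi$ consists of $2t+4\cdot3^t$ additional bits. The circuit $\mathcal C(v,w)$ accepts in two cases:

- $v$ is light and $w=0$;
- $\Pi(v)=\sigma\in\{\pm1\}$ and $\zeta$ satisfies $\varphi_\sigma$.

Apply Lemma 3, padding the circuit so that $m$ is large. Let
$$F_0=-4m\Psi,\qquad F_1=-2m\,\sigma^\star\Pi,\qquad\Omega=\bigcup_{v\text{ light}}Z_{v,0}.$$
The function $2\Psi+\sigma^\star\Pi$ is $0$ on $\Omega$. It is $1$ on all other fibers, because $\varphi_{-\sigma^\star}$ is unsatisfiable. Outside the fibers it is at least $1$.

Therefore $\mu$ is uniform on $\Omega$, and $P_F(\Omega^c)\le2^me^{-2m}\le2^{-m}$. Condition (b) was checked above, so this is a masked instance. We can compute $F_0$ and sample from $\mu$ without knowing $\sigma^\star$. By Corollary 1, with probability at least $0.6$ we obtain an MRF $Q$ of order $t$ with $D_{TV}(Q,\bar\mu)\le2\varepsilon_0$.

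*Decoding.* Define $G$ by $Q(\bar y)=e^{G(y)}/|\Omega|$. This is a polynomial of degree at most $t$, and we know it up to an additive constant. Let $g$ be its image under the map of Lemma 3.

At a point $y\in\Omega$ with $|G(y)|\ge1$, we have $|Q(\bar y)-\mu(y)|\ge\mu(y)/2$. So such points form at most an $8\varepsilon_0$ fraction of $\Omega$. Since $\Omega$ consists of at most $4^t$ fibers of equal size, they form less than a $c_t$ fraction of each of these fibers. By item 3 of Lemma 3, $|g(v)|\le2$ for every light $v$. Lemma 4 now gives
$$(g_{+1}+g_{-1})/2\ge-2\cdot3^t.$$

Next, take any $v$ with $\Pi(v)=\sigma^\star$. Since $\xi$ is unconstrained, there are at least $4^t\,2^{4\cdot3^t}$ fibers $Z_{v,w}$. Each has size at least $|\Omega|/4^t$. Their total mass under $Q$ is at most $1$, so Jensen's inequality gives
$$2^{4\cdot3^t}e^{g(v)}\le1.$$
Hence $g_{\sigma^\star}\le-4\cdot3^t\ln2<-2\cdot3^t$, and it follows that $g_{\sigma^\star}<g_{-\sigma^\star}$. This comparison does not depend on the unknown additive constant. So we recover $\sigma^\star$ in polynomial time, and repetition makes the failure probability exponentially small.

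*From selection to SAT.* We use the self-reduction of Selman [Sel79]. Given a formula, fix its variables one at a time, using the selection procedure to choose between the two restrictions. If exactly one restriction is satisfiable, we choose it with high probability. If both are, either choice is good. We accept only if the final assignment satisfies the formula. Thus $\mathrm{SAT}\in\mathsf{RP}$. ∎

### 4.3 Energy-Based Learners

Lemma 4 relies on the degree of the hypothesis. For arbitrary hypotheses, we use the masked term to balance several sets whose sizes are hard to determine. We need the symmetric external Diffie–Hellman assumption (see, e.g., [GS08]).

**Assumption 1 (SXDH).** On input $1^\kappa$, one can efficiently generate groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p\ge2^\kappa$, generators $g_1,g_2$, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. All operations are efficient, and group elements have unique, efficiently recognizable encodings. For $i=1,2$, the triples $(g_i^a,g_i^b,g_i^{ab})$ and $(g_i^a,g_i^b,g_i^c)$, with $a,b,c$ uniform in $\mathbb Z_p$, are computationally indistinguishable.

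For a vector $w$ over $\mathbb Z_p$, write $[w]_i=(g_i^{w_1},g_i^{w_2},\dots)$. The following consequence is standard [NR04, BHHO08].

**Fact 2.** *Assume SXDH, and fix $i\in\{1,2\}$ and $r\ge1$. Consider a list of polynomially many elements $[w]_i$. The case where the vectors $w$ are independent and uniform in $\mathbb Z_p^r$ is computationally indistinguishable from the case where they are independent and uniform in one random one-dimensional subspace.*

*Proof of Theorem 3.* Suppose that such a learner exists. Let $\eta=1-\varepsilon$ and $K=\lceil100/\eta^2\rceil$.

*The instance.* Independently for each $j\in[K]$, choose $r_j$ uniformly from $[K]$, and choose a uniformly random subspace $W_j\subseteq\mathbb Z_p^{K+1}$ of dimension $r_j$. The *public data* for $j$ consist of two lists:

- $K$ elements $[u]_2$, with $u$ uniform in $W_j^\perp$;
- a polynomially long supply of elements $[w]_1$, with $w$ uniform in $W_j$.

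Except with probability $O(1/p)$, the vectors $u$ span $W_j^\perp$. The bilinear map tests whether $\langle u,w\rangle=0$. So the first list gives an efficient membership test for $[W_j]_1$.

Build a NAND circuit whose input is a string $X$ and $K$ groups of $2k-1$ selector bits. It accepts if, for some $j$, the bits of group $j$ are all $1$, all other selector bits are $0$, and $X$ encodes an element of $[W_j]_1$. Let $y\in\{0,1\}^m$ list the values of all its wires.

For a gate with inputs $a,a'$ and output $c$, consider the quadratic
$$aa'+(1-c)(3-2a-2a').$$
It is $0$ if the gate is evaluated correctly, and at least $1$ otherwise. Let $\Psi$ be the sum of these quadratics, plus one minus the output wire. Its zero set $\Omega$ is in bijection with the pairs $(j,X)$ with $X\in[W_j]_1$. Let
$$F_0=-2m\Psi,\qquad F_1=-\ln p\,\sum_{j=1}^Kr_j\,\mathrm{Maj}_j,$$
where $\mathrm{Maj}_j\in\{0,1\}$ is the majority of group $j$.

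The degree of $F_1$ is at most $2k-1\le t$. On $\Omega$ every group is unanimous, so (b) holds. The total weight $\sum_{y\in\Omega}e^{F(y)}$ equals $K$, while $F\le-2m$ outside $\Omega$, so (a) holds. Both polynomials have norm $O(m^2)$. We thus have a masked instance, with
$$\mu(j,X)=p^{-r_j}/K.$$

*An experiment.* The public data suffice to compute $F_0$ and to sample from $\mu$. Use Corollary 1 to obtain a hypothesis $Q\propto e^G$. Draw two more samples $y,y'$ from $\mu$, with indices $j,j'$. We *win* if $j\ne j'$ and the integer nearest to $(G(\bar y)-G(\bar y'))/\ln p$ equals $r_{j'}-r_j$.

With probability at least $2/3-o(1)$, we have $\sum_x\min\{Q(x),\bar\mu(x)\}\ge3\eta/4$. The points with $Q<\eta\bar\mu/8$ contribute at most $\eta/8$ to this sum, and so do the points with $\bar\mu<\eta Q/8$. Hence the set on which $Q/\bar\mu\in[\eta/8,\,8/\eta]$ has $\bar\mu$-mass at least $\eta/2$.

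If $\bar y$ and $\bar y'$ both lie in this set, then for large $\kappa$,
$$\big|G(\bar y)-G(\bar y')-(r_{j'}-r_j)\ln p\big|\le2\ln(8/\eta)<\tfrac12\ln p.$$
So we win with probability at least $(2/3-o(1))(\eta^2/4-1/K)\ge\eta^2/10$.

*Hiding the dimensions.* We now modify the $2K$ lists one at a time. Draw the vectors $w$ from a random line $\ell_j\subseteq W_j$, and draw the vectors $u$ from a random line $\ell_j'\subseteq W_j^\perp$. By Fact 2, each change has a negligible effect on the winning probability. Indeed, a distinguisher can choose all the subspaces itself, map its challenge through a basis of $W_j$ or $W_j^\perp$ in the exponent, run the experiment, and check whether it wins.

After these changes, the public data depend on the subspaces only through the pairs $(\ell_j,\ell_j')$. Given $r_j$, the law of this pair is invariant under $(\ell,\ell')\mapsto(T\ell,\,T^{-\top}\ell')$ for every invertible matrix $T$. This action is transitive on orthogonal pairs of lines, since such a pair amounts to a line contained in a hyperplane. So the law of the pair does not depend on $r_j$.

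The public data are now independent of $r_1,\dots,r_K$, and we win with probability at most $1/K\le\eta^2/100$. This is a contradiction. ∎

## 5 Penalized Pseudolikelihood for Learning Markov Random Fields

We now present the matching algorithm. Let $\mathcal K$ be the polytope of polynomials with degree at most $t$, zero constant term and width at most $\lambda$. Its dimension is $D=O(n^t)$. For a sufficiently large constant $C=C(t)$, set
$$N=\Big\lceil C\,e^{2k\lambda}\,n^{2t+k}\,\frac{\lambda+\ln(n/\varepsilon)}{\varepsilon^2}\Big\rceil,\qquad M=\Big\lceil\frac{256\,d^2n^2\lambda^2}{\varepsilon^2}\Big\rceil,\qquad\gamma=\frac\varepsilon{8d}.$$
Note that $M=O(N)$.

> **Algorithm 1.** Penalized block pseudolikelihood.
>
> 1. Draw samples $x_1,\dots,x_N$, and independent uniformly random $k$-sets $U_1,\dots,U_N$.
> 2. Find $\widehat H\in\mathcal K$ that maximizes $\mathcal L(G)=\sum_{\ell}\ln p_G(x_\ell,U_\ell)$ over $\mathcal K$, up to additive error $1$.
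> 3. Draw new samples $y_1,\dots,y_M$, and compute their leverage polynomial $L$ as in (3.2).
> 4. Return $\widetilde H=\widehat H-\gamma L$.

**Theorem 4.** *Let $P$ be an MRF of order $t$ and width at most $\lambda$, and let $\varepsilon\in(0,1)$. Algorithm 1 uses*
$$O\big(e^{2k\lambda}\,n^{2t+k}\,(\lambda+\ln(n/\varepsilon))/\varepsilon^2\big)$$
*samples and $e^{2k\lambda}\,\mathrm{poly}(n,\lambda,1/\varepsilon)$ time. Its output $Q=P_{\widetilde H}$ is an MRF of order $t$ and width $\mathrm{poly}(n,\lambda,1/\varepsilon)$, and*
$$\mathbb E\,D_{TV}(P,Q)\le\varepsilon,\qquad\mathbb E\,D_{KL}(P\,\|\,Q)\le\varepsilon.$$

By Markov's inequality, running the algorithm with $\varepsilon/3$ gives a learner with error $\varepsilon$. Together with Section 4, this determines the exponent.

**Corollary 2.** *Fix $t\ge2$ and $0<\varepsilon\le\varepsilon_0$. Consider proper learners that have error $\varepsilon$ at every given width $\lambda$, use $e^{\theta\lambda}\,\mathrm{poly}(n,\lambda)$ samples, and run in time $\mathrm{poly}(n,e^\lambda)$. If $\mathsf{NP}\ne\mathsf{RP}$, the smallest $\theta$ for which such a learner exists is $2\lceil t/2\rceil$. Under SXDH, the same holds for energy-based learners and every $\varepsilon\in(0,1)$.*

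*Proof.* Theorem 4 attains $\theta=2k$. Suppose that $\theta<2k$, and take $\lambda(n)=\lceil A\ln n\rceil$ for a sufficiently large constant $A$. The learner is then frugal, so Theorems 2 and 3 apply. ∎

## 6 Penalized Pseudolikelihood: Theoretical Analysis

Write $P=P_H$ with $H\in\mathcal K$, and let $\Delta=\widehat H-H$. The proof of Theorem 4 has three steps.

- **Local accuracy.** In Section 6.1, we show that $\Delta$ has small oscillation around a typical sample. This is the only step that requires $e^{2k\lambda}$ samples.
- **Size of the penalty.** In Section 6.2, we show that $L$ is small on average.
- **Global accuracy.** In Section 6.3, we combine these bounds with Theorem 1.

### 6.1 Local Accuracy of Block Pseudolikelihood

**Lemma 5.** *Let $x\sim P$ and a uniform $k$-set $U$ be independent of each other and of $\widehat H$. Then*
$$\mathbb E\big[\mathrm{osc}_U(\Delta;x)^2\big]=O\Big(\frac{D\ln(\lambda DN)}{\alpha N}\Big),$$
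*where the expectation is also over $\widehat H$.*

*Proof.* For $G\in\mathcal K$, define the average squared Hellinger distance
$$h(G)=\mathbb E_{x,U}\Big[\tfrac12\sum_{A\subseteq U}\Big(\sqrt{p_G(x^{\oplus A},U)}-\sqrt{p_H(x^{\oplus A},U)}\Big)^2\Big].$$
Conditioning on $U$ and on the coordinates outside $U$ shows that $\mathbb E\sqrt{p_G(x,U)/p_H(x,U)}=1-h(G)$. Hence, for every fixed $G$,
$$\mathbb E\exp\Big(\tfrac12\big(\mathcal L(G)-\mathcal L(H)\big)+Nh(G)\Big)\le1.\tag{6.1}$$

Round each coefficient of $\widehat H$ toward zero to a multiple of $1/(DN)$, and call the result $G'$. It lies in a fixed set $\mathcal N\subseteq\mathcal K$ of size at most $(2\lambda DN+1)^D$, and $|G'-\widehat H|\le1/N$ everywhere. Thus
$$\mathcal L(G')\ge\mathcal L(\widehat H)-2\ge\mathcal L(H)-3.$$
Summing (6.1) over $\mathcal N$ and applying Jensen's inequality gives
$$\mathbb E\,h(G')\le(\ln|\mathcal N|+2)/N.$$

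On the subcube $\{x^{\oplus A}:A\subseteq U\}$, the functions $G'-H$ and $\ln(p_{G'}/p_H)$ differ by a constant. By (2.1), all the probabilities involved are at least $\alpha$. For $p,q\ge\alpha$ we have $|\ln p-\ln q|\le2|\sqrt p-\sqrt q|/\sqrt\alpha$. Therefore
$$\mathbb E_{x,U}\big[\mathrm{osc}_U(G'-H;x)^2\big]\le32\,h(G')/\alpha.$$
Finally, $\mathrm{osc}_U(\Delta;x)\le\mathrm{osc}_U(G'-H;x)+2/N$. ∎

### 6.2 Size of the Penalty

**Lemma 6.** *If $y_0\sim P$ is independent of $y_1,\dots,y_M$, then $\mathbb E\,L(y_0)\le2d$.*

*Proof.* Let $V'=V+\Phi(y_0)\Phi(y_0)^\top$. Since $\Phi(y_0)\Phi(y_0)^\top\preceq dI\preceq V$, we have $V^{-1}\preceq2(V')^{-1}$. The $M+1$ numbers $\Phi(y_\ell)^\top(V')^{-1}\Phi(y_\ell)$ are exchangeable, and their sum is at most $\mathrm{tr}(I)=d$. So each has expectation at most $d/(M+1)$, and the claim follows. ∎

### 6.3 From Local to Global Accuracy

The last lemma needs a pointwise bound in one direction only.

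**Lemma 7.** *If $f\ge0$ everywhere and $Q\propto Pe^{-f}$, then both $D_{TV}(P,Q)$ and $D_{KL}(P\,\|\,Q)$ are at most $\mathbb E_Pf$.*

*Proof.* The normalizing constant $\mathbb E_Pe^{-f}$ is at most $1$, so $Q\ge Pe^{-f}$ pointwise. Hence $\ln(P/Q)\le f$, and $(P-Q)_+\le P(1-e^{-f})\le Pf$. ∎

*Proof of Theorem 4.* Apply Theorem 1 to $\Delta$ and $y_1,\dots,y_M$. By the Cauchy–Schwarz inequality and Lemma 5,
$$\mathbb E\rho^2\le9^k\binom nk^2\,\mathbb E\big[\mathrm{osc}_U(\Delta;x)^2\big]=O\Big(\frac{e^{2k\lambda}\,n^{t+2k}\ln(\lambda nN)}N\Big).$$
Since $d=O(n^{t-k})$, our choice of $N$ ensures that $9\,\mathbb E\rho^2\le\varepsilon^2/(16d)$. Since $\|\Delta\|_1\le2n\lambda$, our choice of $M$ ensures that $4d\|\Delta\|_1^2/M\le\varepsilon^2/(16d)$. Thus $\mathbb Ea\le\varepsilon^2/(8d)$.

By Theorem 1, for every $x$,
$$|\Delta(x)-c|\le\sqrt{aL(x)}\le\gamma L(x)+\frac a{4\gamma}.$$
Define $f=\gamma L+\frac a{4\gamma}-(\Delta-c)$. Then $Q\propto Pe^{-f}$, and
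$$0\le f\le2\gamma L+\frac a{2\gamma}.$$
By Lemmas 6 and 7, both $\mathbb E\,D_{TV}(P,Q)$ and $\mathbb E\,D_{KL}(P\,\|\,Q)$ are at most
$$4\gamma d+\frac{\mathbb Ea}{2\gamma}\le\frac\varepsilon2+\frac\varepsilon2=\varepsilon.$$

The polynomial $L$ has degree at most $t$. The entries of $V^{-1}$ are at most $1/d$ in absolute value, so $\|L\|_1\le Md$. This gives the claims on the order and width of $Q$.

Finally, $\mathcal L$ is concave and $\mathcal K$ has an efficient separation oracle. The ellipsoid method carries out Step 2 with $\mathrm{poly}(n,\lambda,\ln N)$ evaluations of $\mathcal L$ and its gradient. Each evaluation takes time $N\cdot\mathrm{poly}(n,\lambda,\ln N)$. Step 3 takes time $\mathrm{poly}(n,\lambda,1/\varepsilon)$. ∎

## A Appendix: Deferred Proofs

*Proof of Lemma 3.* We may assume that $\mathcal C$ consists of NAND gates and that its output is a gate.

*From inputs to colorings.* We construct a graph, to be colored with $\mathbb Z_3$. Start with a triangle $u_0,u_1,u_2$, and call a coloring *normalized* if each $u_j$ has color $j$.

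For each wire $a$, add a triangle $a^0,a^1,a^2$, and join $a^j$ to $u_{j+2}$, with indices modulo $3$. In a normalized proper coloring, this triangle is colored either $(0,1,2)$ or $(1,2,0)$. We read these as $a=0$ and $a=1$.

For wires $a,b,c$, the vertices $a^0,b^1,c^2$ have colors $a,\ 1+b,\ 2+c$. These are three distinct colors if $a=b=c$, and exactly two distinct colors otherwise. So a new vertex joined to $a^0,b^1,c^2$ enforces the not-all-equal constraint $\mathrm{NAE}(a,b,c)$, and its own color is then determined. Using $u_2$ in place of $c^2$ enforces $\mathrm{NAE}(a,b,0)$.

We encode each gate $c=\mathrm{NAND}(a,b)$ by the equivalent constraints
$$\mathrm{NAE}(a,b,c),\qquad\mathrm{NAE}(a,c,0),\qquad\mathrm{NAE}(b,c,0).$$
For the output wire $o$, we join $o^0$ to $u_0$, which forces $o=1$.

The normalized proper colorings $\chi_{v,w}$ are now in bijection with the accepted inputs $(v,w)$. Every proper coloring is uniquely of the form $\pi\circ\chi_{v,w}$, for a permutation $\pi$ of the colors. The non-adjacent pair $e_j=\{v_j^0,u_0\}$ receives two different colors exactly when $v_j=1$. Let $E$ consist of the edges of the graph and the pairs $e_1,\dots,e_{2t}$.

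*Sharing the coloring.* For each $(s,e)\in[t]\times E$, introduce a variable with a label $(\sigma_{s,e},\beta_{s,e})\in\mathbb Z_3^e\times\{0,1\}$. We also keep the bits $v_1,\dots,v_{2t}$ as variables. Impose the following constraints.

- For all $s,e,e'$, the maps $\sigma_{s,e}$ and $\sigma_{s,e'}$ agree on $e\cap e'$.
- For each $e$, all the bits $\beta_{1,e},\dots,\beta_{t,e}$ equal the indicator that $\sum_s\sigma_{s,e}$ gives different colors to the two vertices of $e$.
- $\beta_{1,e}=1$ for each edge $e$, and $\beta_{1,e_j}=v_j$ for each $j$.

Each constraint involves at most $t$ variables. Encode each labeled variable by $18$ indicator bits, and use $v_j$ and $1-v_j$ as the indicators for $v_j$. Let $\Psi$ be the sum of two kinds of terms:

- $(\text{sum of its indicators}-1)^2$, for each labeled variable;
- the product of the corresponding indicators, for each constraint and each assignment that violates it.

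Then $\Psi$ takes nonnegative integer values, has degree at most $t$, and satisfies $\|\Psi\|_1=O(m^2)$.

The zeros of $\Psi$ correspond to tuples of maps $\sigma_1,\dots,\sigma_t$ from the vertices to $\mathbb Z_3$ whose sum is a proper coloring. Let $Z_{v,w}$ contain the tuples whose sum is $\pi\circ\chi_{v,w}$ for some $\pi$. A uniform point of $Z_{v,w}$ is obtained by choosing $\pi,\sigma_1,\dots,\sigma_{t-1}$ independently and uniformly, and solving for $\sigma_t$. This proves item 1.

*Averages over a fiber.* By linearity, it suffices to prove item 2 for a monomial of degree at most $t$. On a fiber, such a monomial is either identically zero or the indicator that at most $t$ distinct variables take prescribed values.

The bits $\beta_{s,e}$ and $v_j$ are constant on the fiber. The conditions on them contribute either $0$ or a product of at most $t$ literals of $v$. It remains to compute the probability of the conditions on the shares. Given $\pi$, the shares of different vertices are independent, and any $t-1$ shares of one vertex are independent and uniform. There are two cases.

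- Some index $s\in[t]$ does not occur in the monomial. Then all shares involved are uniform, and the probability does not depend on $(v,w)$.
- The monomial involves exactly one variable $(s,e^{(s)})$ for each $s\in[t]$. Let $I=\bigcap_se^{(s)}$. The probability is a fixed power of $1/3$ times the probability that $\pi\circ\chi_{v,w}$ takes prescribed values on $I$. If $|I|\le1$, or if $I$ is an edge, this does not depend on $(v,w)$. If $I=e_j$, it depends only on $v_j$, and so do all the literals above.

In each case the average is a polynomial in $v$ of degree at most $t$, which can be computed from the monomial alone. This proves item 2.

*Anti-concentration.* Regard $\pi$, and the first $t-1$ shares of each vertex, as independent random variables. By adding unused components, we may take each of them to be uniform on a set of size $q=6\cdot3^{t-1}$. Each coordinate of a point of $Z_{v,w}$ depends only on $\pi$ and on the shares of at most two vertices. So each monomial of $G$ depends on at most $2t+1$ of these variables. Fact 1 gives item 3, with $c_t=\frac9{16}(9q)^{-(2t+1)}$. ∎
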